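# Online Learning on Hidden-Convex Losses without Hessian Compatibility: Near-Optimal Regret, Deterministic Barrier, and Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of losses is hidden-convex if one change of variables, unknown to the learner, makes all of them convex. Barakat et al. [1] showed that online gradient descent has $O(\sqrt T)$ regret on such losses when the change of variables is Hessian-compatible, and can have linear regret otherwise. They asked whether another algorithm can dispense with compatibility. We show that in every fixed dimension this is possible at a polylogarithmic price. A randomized algorithm that sees one gradient per round has regret $\sqrt T(\log T)^{O(d)}$ with high probability, uniformly over all reparameterizations with two bounded derivatives and a bounded inverse Jacobian. Randomization is essential: on the same class, every deterministic algorithm has regret $\Omega(T^{1-1/(d-1)})$. We also obtain $\widetilde O(T^{3/4})$ regret from one-point bandit feedback without compatibility.

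## 1 Introduction

For convex Lipschitz losses, one gradient per round suffices for $O(\sqrt T)$ regret, and this rate is optimal [2]. Many nonconvex objectives, for instance in reinforcement learning and revenue management, are convex in coordinates that the algorithm cannot access [3]. Offline, this *hidden convexity* makes gradient methods converge globally. Online, the learner must also combine gradients of different losses taken at different points, each distorted by an unknown Jacobian.

Ghai, Lu, and Hazan [4], following Amid and Warmuth [5], handled this by assuming that the metric induced by the reparameterization is the Hessian of a regularizer. Online gradient descent (OGD) then imitates mirror descent and has regret $O(T^{2/3})$. Barakat, Kontogiannis, Pollatos, Panageas, and Varvitsiotis [1, Theorem 1] improved the bound to $O(\sqrt T)$. They also showed that compatibility amounts to a system of differential identities, and gave a smooth incompatible example on which OGD has linear regret. Their work leaves the following question open.

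> *Is the $\sqrt T$ rate attainable from gradient feedback when the unknown reparameterization satisfies derivative bounds and nothing else?*

In every fixed dimension the answer is yes, up to logarithmic factors. From dimension four on, the learner must randomize to achieve it.

### 1.1 Main contributions

- **Near-optimal regret without compatibility.** Theorem 1 gives regret $\sqrt T(\log T)^{O(d)}$ from exact gradient feedback. It removes from [1, Theorem 1] the compatibility assumption and every hypothesis about a regularizer. Hence the minimax exponent is $1/2$ in each fixed dimension.
- **Deterministic barrier.** Theorem 2 shows that every deterministic algorithm has regret $\Omega(T^{1-1/(d-1)})$ on this class. The lower bound in [1] concerns OGD alone.
- **Bandit feedback.** Theorem 3 recovers the $T^{3/4}$ rate of [1, Theorem 3], up to the same logarithmic factor, without compatibility. It holds with high probability against adaptive adversaries.

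Our upper bounds carry a logarithmic factor whose exponent grows with $d$, and their constants are far from practical. On compatible instances, the dimension-free bound of [1] remains sharper.

### 1.2 Related Work

**Online nonconvex optimization.** General nonconvex losses admit $\widetilde O(\sqrt T)$ regret if the learner sees each whole loss function and has a sampling or optimization oracle [6, 7]. Here it sees one gradient of each loss and no function value.

**Regret against vector fields.** Hidden convexity bounds the regret by a linearized regret against an unknown vector field. Ahunbay [8], Cai et al. [9], and Soleymani, Farina, and Jaillet [10] study which fields OGD controls. Gradient fields are controlled, while curl causes linear regret. Kernel methods [11, 12] control all fields of bounded Hilbert norm, which here requires a number of derivatives growing with $d$ (Remark 1). Theorem 2 shows that no deterministic method gives Theorem 1.

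**Techniques we borrow.** Measuring a moving comparator by its squared variation over dyadic time scales follows Zhang, Cutkosky, and Paschalidis [13] and Jacobsen and Orabona [14]. Our handling of constraints adapts Cutkosky and Orabona [15]. Estimating a loss difference by a gradient at a random point of a segment appears in [16]. Running an experts algorithm on a grid and restarting when the regret is negative follows Hazan and Li [17], whose bound for convex bandits also has a $(\log T)^{O(d)}$ factor. Our experts algorithm is regret matching [18]. The link between regret and fixed-point computation is due to Hazan and Kale [19]. The main new ingredients are learned low-loss paths between local learners (Lemma 5) and the connectivity of the surviving learners (Lemma 6).

## 2 Online Learning on Hidden-Convex Losses

**Hidden-convex losses.** We use the online hidden-convex optimization (OHCO) model of [1]. The sets $\mathcal X,\mathcal Y\subset\mathbb R^d$ are convex bodies, and $q:\mathcal X\to\mathcal Y$ is a fixed bijection unknown to the learner. The losses are $\ell_t=h_t\circ q$ with $h_t$ convex.

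**Regret.** The learner plays $x_t\in\mathcal X$, and its regret is
$$R_T=\sum_{t=1}^T\ell_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^T\ell_t(u).$$
The adversary is adaptive: $h_t$ may depend on everything before round $t$, but not on the learner's coins in round $t$. Against a deterministic learner this is no restriction.

**Information settings.** Under *exact gradient feedback* the learner observes only $\nabla\ell_t(x_t)$. Under *bandit feedback* it observes only $\ell_t(x_t)$.

**Additional notation.** We write $|\cdot|$ for the Euclidean norm, $B_2$ for its unit ball, $\Pi_S$ for Euclidean projection onto $S$, and $J_f$ for a Jacobian. Let $\operatorname{sg}(v)=v/|v|$, with $\operatorname{sg}(0)=0$. Derivatives are measured in operator norm.

## 3 Regret Analysis for OHCO under Exact Gradient Feedback

### 3.1 Assumptions

**Assumption 1 (Reparameterization smoothness).** The map $q$ is a $C^1$ diffeomorphism. For some $G\ge1$, $q$ is $G$-Lipschitz, and $J_{q^{-1}}$ is bounded by $G$ and $G$-Lipschitz.

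**Assumption 2 (Bounded gradients and diameter).** Each $\ell_t$ is differentiable with $|\nabla\ell_t|\le G_F$, and $\mathcal X$ has diameter at most $D$.

Assumption 1 follows from Assumption 2(i) of [1]. The learner knows $\mathcal X,T,G,G_F,D$.

### 3.2 Regret Bound

**Theorem 1 (Regret without Hessian compatibility).** *Let Assumptions 1 and 2 hold, let $T\ge2$ and $\alpha\in(0,1)$, and set*
$$L=\max\Big\{3000\,\big(G\max\{1,D\}\big)^3,\ d,\ \log_2(4T/\alpha)\Big\}.$$
*With probability at least $1-\alpha$, Algorithm 1 satisfies*
$$R_T\le G_FD\,L^{60d+45}\sqrt T .$$

The case $q=\mathrm{id}$ already forces expected regret $\Omega(\sqrt T)$, so the exponent of $T$ is optimal. We have not optimized the exponent of $L$.

### 3.3 Algorithm

Replace $q(x)$ by $q(Dx)/D$ and $\ell_t(x)$ by $\ell_t(Dx)/(G_FD)$. We may then take $D=G_F=1$, with $G$ replaced by $G\max\{1,D\}$.

Let $K=\lceil\log_2T\rceil$, so $K+1\le L$. Let $c_1,\dots,c_N$ be a maximal $\varepsilon$-separated subset of $\mathcal X$, where $\varepsilon=L^{-19}$. A volume bound gives $N\le L^{20d}$. Set
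$$\pi=L^{-40}N^{-2},\qquad \nu=\frac{L^2\sqrt T}{\pi},\qquad \rho_0=L^{-3},\qquad \eta_0=\frac1{L^{40}N\nu}.$$

The algorithm runs in phases, and each phase starts afresh with its clock at $t=0$. A *block* is an integer interval $[j2^k,(j+1)2^k)\subseteq[0,2^K)$ with $0\le k\le K$. For a sequence of vectors $g$, put
$$g(I)=\sum_{t\in I}g_t,\qquad \mathcal E_n(g)^2=\sum_{\text{blocks }B}\big|g(B\cap[0,n))\big|^2 .$$

**Trackers.** A tracker has a reference sequence $m_t\in\mathcal X$, a radius $\rho$ and a stepsize $\eta$. Given feedback $\hat g_0,\dots,\hat g_{t-1}$, it proposes the point $y_t$, where
$$z_t=-\eta\sum_{B\ni t}\hat g(B\cap[0,t)),\qquad \bar z_t=\Pi_{\rho B_2}(z_t),\qquad y_t=\Pi_{\mathcal X}(m_t+\bar z_t). \tag{1}$$
Thus $y_0=m_0$ and $|y_t-m_t|\le\rho$. Its *surrogate gradient* is
$$g_t=\nabla\ell_t(y_t)+\operatorname{sg}(m_t+\bar z_t-y_t)+2\operatorname{sg}(z_t-\bar z_t), \tag{2}$$
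and its *activity* after $n$ rounds is $A(n)=\eta\,\mathcal E_n(\hat g)$.

**Scouts.** Scout $i$ is the tracker with constant reference $c_i$, radius $\rho_0$ and stepsize $\eta_0$. Write $y^i_t$ for its proposals and $A_i$ for its activity. At time $t$ it is

- *alive* if $\max_{n\le t}A_i(n)\le L^{-6}$;
- *calm* if it is alive and $A_i(t)\le L^{-18}$.

The graph $\mathcal G_t$ has the living scouts as vertices and joins $i\ne j$ when $|c_i-c_j|\le\rho_0$.

**Bridges.** Each edge $\{i,j\}$ with $i<j$ carries a path $\gamma_t:[0,1]\to\mathcal X$ with $\gamma_t(0)=y^i_t$ and $\gamma_t(1)=y^j_t$. For $1\le k\le K$, *generation $k$* consists of the odd multiples $s$ of $2^{-k}$ in $(0,1)$. For such $s$, the point $\gamma_t(s)$ is proposed by its own tracker, with
$$m_t=\tfrac12\big(\gamma_t(s-2^{-k})+\gamma_t(s+2^{-k})\big),\qquad \rho=3\rho_04^{-k},\qquad \eta=4^{-k}/\nu .$$
Between consecutive multiples of $2^{-K}$ the path is affine.

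**Probes.** The following experiments are available at time $t$.

- **(P1)** For each living scout $i$: play $y^i_t$, and give that scout the feedback $\hat g_t=g_t/\pi$.
- **(P2)** For each edge and each generation $k$: play $\gamma_t(s)$ for a uniformly random $s$ of generation $k$, and give that tracker the feedback $\hat g_t=2^{k-1}g_t/\pi$.
- **(P3)** For each edge: play $\gamma_t(s)$ with $s$ uniform on $[0,1]$, and assign to the edge the estimate $\langle\nabla\ell_t(\gamma_t(s)),\gamma_t'(s)\rangle/\pi$.

All other feedback and edge estimates in that round are zero.

> **Algorithm 1.** At the start of a phase, reset all trackers and set $Q_0=0\in\mathbb R^N$. For $t=0,1,\dots$:
>
> 1. If no scout is calm, start a new phase. Otherwise let $i_t$ be the first calm scout and $C_t$ its component in $\mathcal G_t$.
> 2. Let $p_t$ be the distribution on $C_t$ proportional to $\max\{Q_t(j),0\}$, or the uniform distribution if these numbers all vanish.
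> 3. Choose one action. Each available probe has probability $\pi$. With the remaining probability $\lambda_t$, play $y^j_t$ for $j\sim p_t$.
> 4. Fix a spanning tree of $C_t$. Let $\hat\ell_t(j)$ be the signed sum of the edge estimates along the tree path from $i_t$ to $j$.
> 5. Set $Q_{t+1}=Q_t+\hat r_t$, where $\hat r_t(j)=\lambda_t\big(\sum_ip_t(i)\hat\ell_t(i)-\hat\ell_t(j)\big)$ for $j\in C_t$, and $\hat r_t(j)=0$ otherwise.

There are at most $LN^2$ probes, so their total probability is at most $L^{-39}$. Each round uses at most one gradient, taken at the point played.

### 3.4 Proof Sketch of Theorem 1

The full proof is in Appendix A. It has three parts.

**Local learning absorbs the curl.** The update (1) adds up gradient descents restarted at every dyadic time scale. Its regret bound contains the negative term $-A^2/(4\eta)$, which grows whenever the iterates oscillate or circle. On a ball of inverse-polylogarithmic radius, this term pays for the error caused by the nonlinearity of $q$.

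**Bridges compare scouts cheaply.** To choose among scouts we need their loss differences, and gradients provide these only through line integrals. Straight segments are too expensive, because nonconvex losses can be larger in the middle of a segment in every round. A bridge instead learns a low-loss path: each of its trackers competes with the hidden midpoint of its two parents. The cost of following moving parents is paid by the negative terms of earlier generations.

**Discarding and restarting are safe.** Suppose a comparator is nearly as good as a calm scout. By hidden convexity, so is the whole hidden segment between them, and this keeps all scouts along that segment alive. So every good comparator stays reachable in $\mathcal G_t$. When no scout is calm, every living scout has beaten all points near its center by a definite margin. The phase then has negative regret, so only the final phase counts.

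## 4 Discussion of the Role of Randomization

In the compatible case a deterministic algorithm is optimal [1]. Without compatibility this fails.

**Theorem 2 (Deterministic barrier).** *Let $d\ge2$ and $\mathcal X=[-2,2]^d$. There are $c_d,T_d>0$ with the following property. Fix $T\ge T_d$ and a deterministic algorithm that observes $\ell_t(x_t)$ and $\nabla\ell_t(x_t)$. Then there are a $C^\infty$ diffeomorphism $q$ onto a cube and a fixed sequence of affine hidden losses, satisfying Assumptions 1 and 2 with $G=2000$ and $G_F=1$, for which*
$$R_T\ge c_d\,T^{1-1/(d-1)}.$$

**Proof sketch.** For an affine hidden loss, the regret of one round is the inner product of the observed gradient with a vector field determined by $q$ and the comparator. We construct $2^d$ instances whose fields cancel on an inner cube. Small perturbations make their average point approximately along $x-F(x)$, for any prescribed Lipschitz map $F$. The adversary returns gradients in this direction, so the learner pays in every round until it finds an approximate fixed point of $F$. The query lower bound of Chen and Deng [20] finishes the argument. Details are in Appendix B.

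**Remark 1 (Bounds that use more derivatives).** For one fixed $C^\infty$ map $q$, the defensive forecasting argument [11, 12] gives deterministic $O(\sqrt T)$ regret, as follows. Let $k$ be the reproducing kernel of a Sobolev space of order above $d/2$, with $k(x,x)=1$. Put $F_t=\sum_{\tau<t}k(x_\tau,\cdot)g_\tau$, play a fixed point $x_t=\Pi_{\mathcal X}(x_t-F_t(x_t))$, and set $g_t=\nabla\ell_t(x_t)-G_F\operatorname{sg}(F_t(x_t))$.

Then $\langle g_t,F_t(x_t)\rangle\le0$, so $\|F_{T+1}\|_k\le2G_F\sqrt T$. Lemma 1(a) below gives $R_T\le2G_F\sup_u\|V(\cdot,u)\|_k\sqrt T$, with $V$ as defined there. This constant involves more than $d/2$ derivatives of $J_q^{-1}$. By Theorem 2, for $d\ge4$ it cannot be bounded in terms of $d$, $G$ and $D$. Theorem 1, like the theorem of [1], uses only two derivatives.

## 5 Regret Analysis for OHCO under Bandit Feedback

Algorithm 1 tolerates noisy gradients, so it can be run with the one-point estimator of Flaxman, Kalai, and McMahan [21]. Let $\delta=T^{-1/4}$. When the algorithm selects $x_t$, play $\hat x_t=(1-\delta)x_t+\delta\theta_t$, with $\theta_t$ uniform on the unit sphere. Then use $\frac d\delta\ell_t(\hat x_t)\theta_t$ in place of $\nabla\ell_t(x_t)$.

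**Theorem 3 (Regret under bandit feedback).** *In addition to the hypotheses of Theorem 1, suppose that $B_2\subseteq\mathcal X$, $|\ell_t|\le M$, and each $\nabla\ell_t$ is $H$-Lipschitz. With probability at least $1-\alpha$, the regret of the points $\hat x_t$ is at most*
$$L^{60d+45}\,D\,(2G_F+dM+HD)\,T^{3/4}.$$

The proof is in Appendix C. Unlike [1, Theorem 3], this result does not need $q((1-\delta)\mathcal X)$ to be convex.

## 6 Conclusion and Future Work

In fixed dimension, hidden convexity and two bounded derivatives give the regret of online convex optimization up to logarithmic factors. Hessian compatibility is not needed for this, but randomization is needed once $d\ge4$. We do not know whether the factor $(\log T)^{O(d)}$ can be replaced by a constant depending only on $d$, $G$ and $D$. We also do not determine the optimal bandit rate.

## A Proofs for Section 3: Proof of Theorem 1

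We use the normalization of Section 3.3 and put $\beta=3G^3\le L/1000$.

### A.1 Geometry of the reparameterization

For $x,w\in\mathcal X$ and $s\in[0,1]$, define
$$\Gamma_s(x,w)=q^{-1}\big((1-s)q(x)+sq(w)\big),\qquad V(x,w)=J_q(x)^{-1}\big(q(x)-q(w)\big).$$
Their deviations from the Euclidean case are
$$U(x,w)=\Gamma_{1/2}(x,w)-\tfrac12(x+w),\qquad W(x,w)=V(x,w)-(x-w).$$

**Lemma 1.** *Let $x,w,x',w'\in\mathcal X$ and $\Delta=|x-x'|+|w-w'|$.*

*(a) If $\mathsf n$ is in the normal cone of $\mathcal X$ at $x$, then $\ell_t(x)-\ell_t(w)\le\langle\nabla\ell_t(x)+\mathsf n,V(x,w)\rangle$.*

*(b) For $F\in\{U,W\}$ we have $|F(x,w)|\le\beta|x-w|^2$. If $|x-w|,|x'-w'|\le r$, then $|F(x,w)-F(x',w')|\le\beta r\Delta$.*

*(c) We have $|V|\le2\beta$, $\ |V(x,w)-V(x',w')|\le2\beta\Delta$, and $|\Gamma_s(x,w)-\Gamma_s(x',w')|\le\beta\Delta$.*

*Proof.* (a) The curve $s\mapsto\Gamma_s(x,w)$ lies in $\mathcal X$ and has initial velocity $-V(x,w)$. Hence $\langle\mathsf n,V(x,w)\rangle\ge0$. The loss is convex along this curve, which gives the claim.

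(b) Let $f=q^{-1}$ and
$$E(a,b)=J_f(a)(a-b)-f(a)+f(b)=\int_0^1\big[J_f(a)-J_f(b+s(a-b))\big](a-b)\,ds .$$
Then $|E(a,b)|\le\frac G2|a-b|^2$. If $|a-b|,|a'-b'|\le R$, changing the two factors of the integrand one at a time gives
$$|E(a,b)-E(a',b')|\le3GR\,(|a-a'|+|b-b'|).$$
With $a=q(x)$, $b=q(w)$ and $c=(a+b)/2$, we have $W=E(a,b)$ and $U=-\frac12(E(c,a)+E(c,b))$. Now use that $q$ is $G$-Lipschitz.

(c) For $V$, apply (b) with $r=1$. For $\Gamma_s$, use that $q$ and $f$ are $G$-Lipschitz. ∎

### A.2 Dyadic estimates

For $t\ge1$, let $t^-$ be $t$ with its lowest nonzero binary digit cleared. For $1\le n\le 2^K$, define
$$[w]_n^2=\sum_{1\le t<n}|w_t-w_{t^-}|^2,\qquad \|w\|_n=|w_0|+[w]_n,$$
$$\langle g,w\rangle_n=\sum_{t<n}\langle g_t,w_t\rangle,\qquad \Lambda_n(w)=\sum_{t<n}\ell_t(w_t).$$
The seminorm $[\cdot]_n$ is nondecreasing in $n$. By Minkowski's inequality, pointwise Lipschitz bounds pass to it. For example, $[V(v,w)]_n\le2\beta([v]_n+[w]_n)$.

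**Lemma 2.** *For all sequences $g,w$, and for $z$ and $\hat g$ as in (1):*

*(a) $|\langle g,w\rangle_n|\le\mathcal E_n(g)\|w\|_n$ and $\max_{t<n}|w_t|\le L\|w\|_n$.*

*(b) $\mathcal E_m(g)\le L\,\mathcal E_n(g)$ for $m\le n$, and $\mathcal E_{n}(g)\le\mathcal E_{n-1}(g)+\sqrt L\,|g_{n-1}|$.*

*(c) $\|z\|_n\le LA(n)$, and hence $[y]_n\le[m]_n+LA(n)$.*

*(d) $\eta\langle\hat g,z\rangle_n\le-\frac12A(n)^2+\frac12\eta^2L\sum_{t<n}|\hat g_t|^2$.*

*Proof.* (a) Clearing the digits of $t$ one at a time writes $w_t-w_0$ as a sum of at most $K$ distinct increments $w_s-w_{s^-}$. This gives the second claim. The increment at $s$ occurs exactly when $t$ lies in the block $B_s=[s,2s-s^-)$. Therefore
$$\langle g,w\rangle_n=\langle g([0,n)),w_0\rangle+\sum_{1\le s<n}\langle g(B_s\cap[0,n)),\,w_s-w_{s^-}\rangle .$$
The blocks $B_s$ are distinct and differ from $[0,2^K)$, so Cauchy–Schwarz gives the first claim.

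(b) The blocks inside $[0,m)$ contribute at most $\mathcal E_n^2$ to $\mathcal E_m^2$. At most $K$ other blocks meet $[0,m)$. Each such intersection is a disjoint union of at most $K$ blocks, so it contributes at most $K\mathcal E_n^2$. Since $1+K^2\le L^2$, the first claim follows. The second is the triangle inequality, as each time lies in $K+1$ blocks.

(c) Let $t-t^-=2^j$. At lengths up to $2^j$, both $t$ and $t^-$ are left endpoints of their blocks. At larger lengths they lie in the same block. Thus
$$z_t-z_{t^-}=-\eta(K-j)\,\hat g([t^-,t)).$$
The intervals $[t^-,t)$ are distinct blocks inside $[0,n)$, and $z_0=0$. This bounds $\|z\|_n$. Projections are nonexpansive, which bounds $[y]_n$.

(d) For an interval $I$,
$$\sum_{t\in I}\langle\hat g_t,\hat g(I\cap[0,t))\rangle=\tfrac12|\hat g(I)|^2-\tfrac12\sum_{t\in I}|\hat g_t|^2 .$$
Sum this identity over $I=B\cap[0,n)$ for all blocks $B$. ∎

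### A.3 Regret of a tracker

**Lemma 3.** *Consider a tracker with $\rho\le L^{-2}$. Suppose that $\mathcal E_n(\hat g-g)\le\bar\nu$ and $L\sum_{t<n}|\hat g_t|^2\le\bar\nu^2$. Let $w$ be any sequence in $\mathcal X$ with $|w_t-m_t|\le\rho/2$ for $t<n$, and put $Y=2\|w-m\|_n+4\beta\rho[m]_n$. Then*
$$\eta\big(\Lambda_n(y)-\Lambda_n(w)\big)\le5Y^2-\tfrac14A(n)^2+9L^2\eta^2\bar\nu^2 .$$

*Proof.* Write $A=A(n)$ and $\zeta=\eta\bar\nu$. Set $v_t=w_t-m_t-W(y_t,w_t)$, so that $V(y_t,w_t)=y_t-m_t-v_t$. Since $|y_t-w_t|\le2\rho$, we have $|v_t|\le\rho/2+4\beta\rho^2\le\rho$.

Let $g'_t$ be the sum of the first two terms of (2). Then
$$\ell_t(y_t)-\ell_t(w_t)\le\langle g_t',y_t-m_t-v_t\rangle\le\langle g'_t,\bar z_t-v_t\rangle\le\langle g_t,\bar z_t-v_t\rangle\le\langle g_t,z_t-v_t\rangle .$$
The four steps use, in order:

- Lemma 1(a);
- $\langle g'_t,m_t+\bar z_t-y_t\rangle\ge0$, which holds because $|\nabla\ell_t|\le1$;
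- $\langle z_t-\bar z_t,\bar z_t-v_t\rangle\ge0$, which holds because $v_t\in\rho B_2$;
- $\langle g_t,z_t-\bar z_t\rangle\ge0$, which holds because $|g_t'|\le2$.

As $y_0=m_0$, we have $|v_0|\le2|w_0-m_0|$. Lemmas 1(b) and 2(c) give
$$[W(y,w)]_n\le2\beta\rho\big(2[m]_n+LA+[w-m]_n\big).$$
Since $2\beta\rho L\le1/16$, it follows that $\|v\|_n\le Y+A/16$.

Split $g=\hat g+(g-\hat g)$ and apply Lemma 2:
$$\begin{aligned}
\eta\langle g,z-v\rangle_n&\le-\tfrac12A^2+\tfrac12\zeta^2+A\|v\|_n+\zeta(LA+\|v\|_n)\\
&\le-\tfrac7{16}A^2+AY+\zeta Y+2L\zeta A+\tfrac12\zeta^2 .
\end{aligned}$$
Finally use $AY\le\frac1{16}A^2+4Y^2$, $\ \zeta Y\le Y^2+\frac14\zeta^2$, and $2L\zeta A\le\frac18A^2+8L^2\zeta^2$. ∎

### A.4 Concentration

For later use in Appendix C, we allow an inexact oracle. It returns a vector of norm at most $\omega$, where $\omega\ge1$. Given the history, the loss and the action chosen, the mean of this vector is within $b$ of $\nabla\ell_t(x_t)$. The algorithm uses this vector in its probes and sets
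$$\nu=L^2(\omega\sqrt T+bT)/\pi .$$
Exact feedback is the case $\omega=1$, $b=0$. In the analysis, $g_t$ always denotes (2) with the true gradient.

**Continuation of dead scouts.** In the analysis only, a scout that dies continues until the end of its phase with feedback $\hat g_t=g_t$. This changes neither the play nor the graphs $\mathcal G_t$.

Let $\mathbb E_t$ denote expectation given the past and $\ell_t$. Scouts count as generation $0$.

**Lemma 4.** *With probability at least $1-\alpha$, the following statements all hold.*

*(a) In every phase, each tracker of generation $k$ satisfies the two hypotheses on $\hat g$ in Lemma 3 with $\bar\nu=2^k\nu$, for every $n$ up to which it runs.*

*(b) In every phase, if $j\in C_t$ for all $t<n$, then*
$$\sum_{t<n}\lambda_t\Big(\sum_ip_t(i)\ell_t(y^i_t)-\ell_t(y^j_t)\Big)\le N\nu .$$

*(c) Over the whole horizon, $\sum_t\big(\ell_t(x_t)-\mathbb E_t\ell_t(x_t)\big)\le L\sqrt T$.*

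*Proof.* We use Pinelis's inequality [22, Theorem 3.5]: a sum of $m$ martingale differences in a Hilbert space, each of norm at most $B$, has norm above $LB\sqrt m$ with probability at most $2e^{-L^2/2}$.

Apply it, on every interval of the global time axis, to the centered versions of $\hat g_t$ for each possible tracker, of $\hat r_t(j)$ for each $j$, and of $\ell_t(x_t)$. A tracker that is not running contributes zero. There are at most $4N^2T$ sequences, so the total failure probability is at most $8N^2T^3e^{-L^2/2}$. This is at most $\alpha$, because
$$\ln(8N^2T^3/\alpha)\le40L\ln L+3L\le L^2/2 .$$
Each loss varies by at most $1$ on $\mathcal X$, so (c) follows.

(a) We have $|\hat g_t|\le4\omega2^k/\pi$, which gives the bound on $\sum|\hat g_t|^2$. Also $|\mathbb E_t\hat g_t-g_t|\le b$. So for each interval $I$,
$$|(\hat g-g)(I)|\le\frac{8\omega2^kL\sqrt{|I|}}{\pi}+b|I|\le\frac{8\cdot2^k\nu}{L}\sqrt{\frac{|I|}{T}} .$$
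The sets $B\cap[0,n)$ have total length at most $LT$. Hence $\mathcal E_n(\hat g-g)^2\le64\cdot4^k\nu^2/L\le4^k\nu^2$.

(b) Put $r=3\rho_0$. Let $r_k$ be the largest distance between consecutive points $\gamma_t(j2^{-k})$ of a bridge. Then $r_0\le r$ and $r_k\le r_{k-1}/2+r4^{-k}$, so
$$r_k\le2r\,2^{-k}. \tag{3}$$
In particular $|\gamma_t'|\le1$. By the fundamental theorem of calculus, the estimate on an edge has conditional mean within $b$ of $\ell_t(\gamma_t(1))-\ell_t(\gamma_t(0))$. So $\mathbb E_t\hat r_t(j)$ is within $2Nb$ of the summand in (b).

At most one edge estimate is nonzero, so $|\hat r_t(j)|\le2\omega/\pi$. The choice of $p_t$ gives $\langle Q_t^+,\hat r_t\rangle=0$, where $Q^+$ is the coordinatewise positive part. Therefore $|Q_{t+1}^+|^2\le|Q_t^+|^2+|\hat r_t|^2$, and $Q_n(j)\le2\omega\sqrt{NT}/\pi$. The sum in (b) is thus at most
$$\frac{2\omega\sqrt{NT}}\pi+\frac{4\omega L\sqrt T}\pi+2NbT\le N\nu . \qquad ∎$$

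From now on we work on this event, and the argument is deterministic. In particular, comparators may depend on the entire run.

### A.5 The cost of a bridge

For a probe $P$, let $\ell_t(P)$ be the mean loss of the point it would play in round $t$.

**Lemma 5.** *Suppose the edge $\{i,j\}$ is present in rounds $0,\dots,n-1$. Then each probe $P$ of type (P2) or (P3) on this edge satisfies*
$$\sum_{t<n}\ell_t(P)\le\tfrac12\big(\Lambda_n(y^i)+\Lambda_n(y^j)\big)+11L^3\nu .$$

*Proof.* **Step 1: One tracker.** Fix $s$ of generation $k$. Let $v^\pm=\gamma(s\pm2^{-k})$ be its parent sequences and $A_s$ its activity after $n$ rounds. Put $e(s)=\frac12([v^-]_n+[v^+]_n)$, so its reference satisfies $[m]_n\le e(s)$.

Take the comparator
$$w_t=\Gamma_{1/2}(v_t^-,v_t^+)=m_t+U(v^-_t,v^+_t).$$
Hidden convexity gives $\Lambda_n(w)\le\frac12(\Lambda_n(v^-)+\Lambda_n(v^+))$. By (3), the parents are within $4r2^{-k}$ of each other. Lemma 1(b) then yields
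$$|w_t-m_t|\le16\beta r^24^{-k}\le\tfrac12r4^{-k},\qquad [w-m]_n\le8\beta r2^{-k}e(s).$$
So Lemma 3 applies, with
$$Y\le18\beta r2^{-k}(1+e(s))\le L^{-2}2^{-k}(1+e(s)).$$
Substituting $\eta=4^{-k}/\nu$ and $\bar\nu=2^k\nu$, we get
$$\Lambda_n(\gamma(s))\le\frac{\Lambda_n(v^-)+\Lambda_n(v^+)}2+\nu\Big(5L^{-4}(1+e(s))^2+9L^2-\tfrac144^kA_s^2\Big). \tag{4}$$

**Step 2: One generation.** Let $\mu_k$ be the probability measure with mass $2^{-k}$ at each multiple of $2^{-k}$ in $(0,1)$, and mass $2^{-k-1}$ at each of $0$ and $1$. A random parent of a uniform point of generation $k$ has law $\mu_{k-1}$. Moreover, $\mu_k$ is the average of $\mu_{k-1}$ and the uniform law on generation $k$. Define
$$F_k=\int\Lambda_n(\gamma(s))\,d\mu_k(s),\qquad e_k^2=\int[\gamma(s)]_n^2\,d\mu_k(s).$$
Let $F'_k$ and $a_k^2$ be the averages of $\Lambda_n(\gamma(s))$ and of $A_s^2$ over generation $k$.

By Jensen's inequality, the average of $e(s)^2$ over generation $k$ is at most $e_{k-1}^2$. Hence (4) gives
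$$F'_k\le F_{k-1}+\nu\Big(5L^{-4}(1+e_{k-1})^2+9L^2-\tfrac144^ka_k^2\Big),\qquad F_k=\tfrac12(F_{k-1}+F_k'). \tag{5}$$
Likewise, Lemma 2(c) and Minkowski's inequality give $e_k\le e_{k-1}+La_k$.

**Step 3: All generations.** Both scouts are alive at time $n-1$. By Lemmas 2(b) and 4(a), their activities at time $n$ are at most $L^{-6}+\eta_0\nu\le2L^{-6}$. So $e_0\le1$.

Fix $k$ and put $S^2=\sum_{l=1}^k4^la_l^2$. Cauchy–Schwarz gives $\sum_{l\le k}a_l\le S$, so $1+e_{l-1}\le2+LS$ for all $l\le k$. Iterating (5),
$$\max\{F_k,F_k'\}\le F_0+\nu\Big(5L^{-3}(2+LS)^2+9L^3-\tfrac18S^2\Big)\le F_0+10L^3\nu .$$
The last step uses $5L^{-3}(2+LS)^2\le40L^{-3}+10S^2/L$.

The cumulative loss of the probe (P2) for generation $k$ is $F'_k$. Each affine piece of $\gamma_t$ has length at most $1/T$ by (3), so the cumulative loss of (P3) is at most $F_K+1$. Since $F_0=\frac12(\Lambda_n(y^i)+\Lambda_n(y^j))$ and $\nu\ge1$, the lemma follows. ∎

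### A.6 Connectivity of the surviving scouts

We first record three facts that hold for every scout, alive or continued. Recall that $\eta_0\nu\le L^{-40}$. Lemmas 2 and 4(a) give
$$[y^i]_n\le LA_i(n),\qquad \max_{m\le n}A_i(m)\le LA_i(n),\qquad A_i(n)\le A_i(n-1)+L^{-40}. \tag{6}$$

Next, let $w$ be a sequence in $\mathcal X$ with $\|w-c_i\|_n\le L^{-5}$. Then $|w_t-c_i|\le\rho_0/2$ by Lemma 2(a), and Lemma 3 gives the *local bound*
$$\eta_0\big(\Lambda_n(y^i)-\Lambda_n(w)\big)\le20\|w-c_i\|_n^2-\tfrac14A_i(n)^2+L^{-77}. \tag{7}$$

Finally, suppose $A_i(n)\le a$, where $L^{-40}\le a\le L^{-5}$. Then $|z_t|\le L^2a\le\rho_0$ for $t<n$, so the last term of (2) vanishes. Also $\eta_0\mathcal E_n(g)\le2a$. For every sequence $w$ in $\mathcal X$, Lemmas 1(a), 1(c) and 2(a) give the *global bound*
$$\eta_0\big(\Lambda_n(y^i)-\Lambda_n(w)\big)\le2a\,\|V(y^i,w)\|_n\le4a\beta\,(2+[w]_n)\le\tfrac12La\,(1+[w]_n). \tag{8}$$

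**Lemma 6.** *Let $n\ge1$ and $A_i(n)\le L^{-16}$. Let $v$ be a sequence in $\mathcal X$ with*
$$[v]_n\le L^{-15},\qquad \eta_0\big(\Lambda_n(v)-\Lambda_n(y^i)\big)\le L^{-15}.$$
*Then every scout whose center is within $\varepsilon$ of $v_0$ is alive at time $n$ and connected to $i$ in $\mathcal G_n$.*

*Proof.* Fix $s\in[0,1]$ and let $w_t=\Gamma_s(y^i_t,v_t)$. Hidden convexity gives $\eta_0(\Lambda_n(w)-\Lambda_n(y^i))\le L^{-15}$.

Let $j$ be any scout with $|c_j-w_0|\le\varepsilon$, and write $A=A_j(n)$. By Lemma 1(c) and (6),
$$\|w-c_j\|_n\le\varepsilon+2\beta L^{-15}\le L^{-14}.$$
The local bound for $j$ and the global bound for $i$ give, respectively,
$$\eta_0\big(\Lambda_n(y^j)-\Lambda_n(y^i)\big)\le2L^{-15}-\tfrac14A^2,\qquad \eta_0\big(\Lambda_n(y^i)-\Lambda_n(y^j)\big)\le L^{-15}(1+LA).$$
Adding them gives $A^2\le12L^{-15}+4L^{-14}A$, which forces $A\le L^{-7}$. By (6), $A_j(m)\le L^{-6}$ for all $m\le n$. So $j$ is alive at time $n$.

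Thus every scout centered within $\varepsilon$ of the curve $s\mapsto\Gamma_s(c_i,v_0)$ is alive. Choose points along this curve with consecutive distances at most $\varepsilon$, and a center within $\varepsilon$ of each. Start with $c_i$ and end with the prescribed center near $v_0$. Consecutive centers are within $3\varepsilon\le\rho_0$, so they are equal or adjacent in $\mathcal G_n$. ∎

### A.7 End of Proof of Theorem 1

Consider a phase with $n$ rounds. All scouts are calm at time $0$, so $n\ge1$. Let $i=i_{n-1}$. By (6), $A_i(n)\le2L^{-18}$, and hence $A_i(t)\le L^{-16}$ for all $t\le n$. Let $C$ be the component of $i$ in $\mathcal G_n$.

**Step 1: $C\subseteq C_t$ for all $t<n$.** The graphs decrease with time, so it suffices to show $i\in C_t$. The graph $\mathcal G_0$ is connected, by the last paragraph of the proof of Lemma 6 applied to segments. For $1\le t<n$, inequalities (6) and (8) give
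$$[y^i]_t\le L^{-15},\qquad \eta_0\big(\Lambda_t(y^i)-\Lambda_t(y^{i_t})\big)\le L^{-15}.$$
Lemma 6 at time $t$, applied to the calm scout $i_t$ and to $v=y^i$, shows that $i\in C_t$.

**Step 2: The algorithm competes with every $j\in C$.** Fix $j\in C$. It is alive at time $n$, so $[y^j]_n\le1$.

Each probe $P$ is available on an initial segment $[0,n_P)$ of the phase, and its scouts have activity at most $2L^{-6}$ at time $n_P$. By (8) and Lemma 5,
$$\eta_0\sum_{t<n_P}\big(\ell_t(P)-\ell_t(y^j_t)\big)\le2L^{-5}+11L^{-37}\le1 .$$
The conditional mean loss of the algorithm is the convex combination
$$\mathbb E_t\ell_t(x_t)=\lambda_t\sum_lp_t(l)\ell_t(y^l_t)+\pi\sum_{P:\,t<n_P}\ell_t(P).$$
Using Step 1 and Lemma 4(b),
$$\eta_0\sum_{t<n}\big(\mathbb E_t\ell_t(x_t)-\ell_t(y^j_t)\big)\le\eta_0N\nu+\pi LN^2\le2L^{-39}. \tag{9}$$

**Step 3: Regret of the phase.** Fix $u\in\mathcal X$, and put $\mathcal R=\eta_0\sum_{t<n}(\mathbb E_t\ell_t(x_t)-\ell_t(u))$.

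If $\eta_0(\Lambda_n(u)-\Lambda_n(y^i))>L^{-15}$, then (9) with $j=i$ gives $\mathcal R<0$.

Otherwise, Lemma 6 with the constant sequence $v=u$ provides $j\in C$ with $|c_j-u|\le\varepsilon=L^{-19}$. Then (7) and (9) give
$$\mathcal R\le21L^{-38}-\tfrac14A_j(n)^2 .$$
If the phase ends with a restart, then $j$ is alive but not calm at time $n$. So $A_j(n)>L^{-18}$, and again $\mathcal R<0$.

**Step 4: Summing over phases.** For every $u$, all phases except the last contribute negatively, and the last contributes at most $21L^{-38}/\eta_0$. Adding Lemma 4(c),
$$R_T\le21L^2N\nu+L\sqrt T\le22L^{44}N^3(\omega\sqrt T+bT)\le L^{60d+45}(\omega\sqrt T+bT). \tag{10}$$
Take $\omega=1$ and $b=0$, and multiply by $G_FD$ to undo the normalization. ∎

## B Proofs for Section 4: Proof of Theorem 2

Let $\mathcal Q=[-1,1]^d$. We use the lower bound of Chen and Deng [20], restated by scaling and equivalence of norms.

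**Fact.** *For each $d\ge2$ there are $\mu,c>0$ such that the following holds for all sufficiently small $\epsilon>0$. Suppose a deterministic procedure, given evaluation access to any $\mu$-Lipschitz map $F:\mathcal Q\to\mathcal Q$, finds $x$ with $|x-F(x)|\le\epsilon$. Then it makes at least $c\,\epsilon^{-(d-1)}$ evaluations in the worst case.*

Set $\epsilon=(c/(2T))^{1/(d-1)}$ and $\lambda=\epsilon\log(1/\epsilon)$. Below, $C$ and the constants in $O(\cdot)$ depend only on $d$, and $T$ is large.

**Step 1: The transcript.** Given $F$ and $x\in\mathbb R^d$, write $\bar x=\Pi_{\mathcal Q}(x)$ and define
$$P(x)=x-\bar x,\qquad Z(x)=\Pi_{\epsilon B_2}\big(\bar x-F(\bar x)\big),\qquad \Psi=P+Z .$$
These maps are $C$-Lipschitz. Since $P(x)$ is an outer normal to $\mathcal Q$ at $\bar x$, we have $\langle P,Z\rangle\ge0$.

Run the algorithm for $T$ rounds, answering $x_t$ with the value $0$ and the gradient $g_t=G^{-2}\operatorname{sg}(\Psi(x_t))$. Each answer takes one evaluation of $F$. By the Fact, there is an $F$ for which $|\bar x_t-F(\bar x_t)|>\epsilon$ in all $T$ rounds. Fix this $F$. Then $|Z(x_t)|=\epsilon$ for every $t$.

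**Step 2: Instances whose fields cancel.** Let
$$\phi(s)=\begin{cases}(s+2)/e,&s\le-1,\\ e^s,&|s|\le1,\\ es,&s\ge1.\end{cases}$$
Then $\phi'$ takes values in $[1/e,e]$ and is $e$-Lipschitz. Also $\phi(-2)=0$ and $\phi(s)/\phi'(s)=1+s-\Pi_{[-1,1]}(s)$.

For $\sigma\in\{\pm1\}^d$, put $q^0_\sigma(x)=(\phi(\sigma_ix_i))_{i\le d}$ and $u_\sigma=-2\sigma$. Then
$$J_{q^0_\sigma}(x)^{-1}\big(q^0_\sigma(x)-q^0_\sigma(u_\sigma)\big)=\sigma+P(x). \tag{11}$$

**Step 3: The perturbation.** Let $Z_s=e^{s\Delta}Z$ be the heat flow of $Z$. The standard Gaussian kernel bounds give $\|Z_s\|_\infty\le\epsilon$, $\ \|Z_s-Z\|_\infty\le C\sqrt s$, and $\|\nabla^kZ_s\|_\infty\le C\epsilon s^{-k/2}$ for $k\le3$. Choose $\tau$, a small constant multiple of $\epsilon^2$, so that $\|Z_\tau-Z\|_\infty\le\epsilon/2$. Define smooth vector fields
$$\Xi_i(x)=-\int_\tau^1\partial_iZ_s(x)\,ds+\frac1d\int_0^{x_i}Z_1(x_1,\dots,x_{i-1},y,x_{i+1},\dots,x_d)\,dy .$$
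The heat equation gives $\sum_i\partial_i\Xi_i=Z_\tau$. On $\mathcal X$, integrating the kernel bounds gives
$$|\Xi_i|\le C\epsilon,\qquad \|\nabla\Xi_i\|\le C\lambda,\qquad \|\nabla^2\Xi_i\|\le C .$$

Fix a smooth cutoff $\chi$ that equals $1$ on $[-\frac32,\frac32]^d$ and is supported in the interior of $\mathcal X$. For a small constant $a=a(d)\in(0,1]$, put
$$\xi_\sigma=-a\chi\sum_i\sigma_i\Xi_i,\qquad q_\sigma=q^0_\sigma\circ(\mathrm{id}+\xi_\sigma).$$
We may assume $\|J_{\xi_\sigma}\|\le\frac12$ and $\|\nabla^2\xi_\sigma\|\le1$. Then $\mathrm{id}+\xi_\sigma$ is a diffeomorphism of $\mathbb R^d$ that fixes every point outside the interior of $\mathcal X$. So it maps $\mathcal X$ onto itself and fixes $u_\sigma$. Hence $q_\sigma(\mathcal X)$ is a cube.

The chain rule bounds $J_{q_\sigma}$ by $3e/2$, bounds $J_{q_\sigma^{-1}}$ by $2e$, and bounds the Lipschitz constant of $J_{q_\sigma^{-1}}$ by $26e^4<2000$. So Assumption 1 holds.

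**Step 4: The average field.** Let $V_\sigma(x)=J_{q_\sigma}(x)^{-1}(q_\sigma(x)-q_\sigma(u_\sigma))$. By (11),
$$V_\sigma(x)=(I+J_{\xi_\sigma}(x))^{-1}\big(\sigma+P(x+\xi_\sigma(x))\big).$$
Fix $x=x_t$, and write $p=|P(x)|$ and $x_\sigma=x+\xi_\sigma(x)$. For uniformly random $\sigma$,
$$-\mathbb E_\sigma\big[J_{\xi_\sigma}(x)\sigma\big]=a\sum_i\partial_i(\chi\Xi_i)(x)=aZ_\tau(x)+O(\lambda p).$$
Indeed, the error is $O(\lambda)$ everywhere and vanishes when $p<\frac12$. Expanding the inverse matrix therefore gives
$$\mathbb E_\sigma V_\sigma(x)=\mathbb E_\sigma P(x_\sigma)+aZ_\tau(x)+O(\lambda^2+\lambda p).$$

We pair each term with $\Psi(x)$. For the first, use $\langle\Psi,P\rangle\ge|P|^2$ at $x_\sigma$ and $|x_\sigma-x|\le Ca\epsilon$:
$$\langle\Psi(x),P(x_\sigma)\rangle\ge|P(x_\sigma)|^2-Ca\epsilon|P(x_\sigma)|\ge\tfrac14p^2-Ca^2\epsilon^2 .$$
For the second, use $|Z(x)|=\epsilon$:
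$$\langle\Psi(x),aZ_\tau(x)\rangle\ge\tfrac12a\epsilon^2-a\epsilon p\ge\tfrac12a\epsilon^2-\tfrac18p^2-2a^2\epsilon^2 .$$
The remainder contributes $o(1)(p+\epsilon)^2$ as $T\to\infty$, because $|\Psi(x)|\le p+\epsilon$ and $\lambda^2=o(\epsilon)$.

Choose $a$ small and then $T$ large. We obtain $\langle\Psi(x),\mathbb E_\sigma V_\sigma(x)\rangle\ge c'(p+\epsilon)^2$ for some $c'=c'(d)>0$. Therefore
$$\mathbb E_\sigma\langle g_t,V_\sigma(x_t)\rangle\ge c'G^{-2}\epsilon\qquad\text{for every }t. \tag{12}$$

**Step 5: The losses.** By (12), some $\sigma$ satisfies $\sum_t\langle g_t,V_\sigma(x_t)\rangle\ge c'G^{-2}\epsilon T$.

Replace $\phi$ by a mollification at a small scale. This makes $q_\sigma$ a $C^\infty$ diffeomorphism onto a cube and preserves the derivative bounds. The functions $\phi$ and $\phi'$ change uniformly little, so the sum remains at least half of the bound above. Call the resulting map $q$, and set
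$$\ell_t(x)=\big\langle J_q(x_t)^{-\top}g_t,\ q(x)-q(x_t)\big\rangle .$$
These losses are affine in $q(x)$ and satisfy $|\nabla\ell_t|\le1$. They reproduce the transcript, since $\ell_t(x_t)=0$ and $\nabla\ell_t(x_t)=g_t$. The deterministic algorithm therefore plays $x_1,\dots,x_T$, and
$$R_T\ge\sum_t\big\langle g_t,\,J_q(x_t)^{-1}(q(x_t)-q(u_\sigma))\big\rangle\ge\tfrac12c'G^{-2}\epsilon T=c_d\,T^{1-1/(d-1)}. \qquad ∎$$

## C Proof of Theorem 3: Regret Bound in the Bandit Setting

The point $\hat x_t$ is feasible, because $\mathcal X$ is convex and contains $B_2$. By the smoothing identity [21, Lemma 1], the estimator $\frac d\delta\ell_t(\hat x_t)\theta_t$ has conditional mean
$$\mathbb E_v\nabla\ell_t\big((1-\delta)x_t+\delta v\big),\qquad v\text{ uniform in }B_2 .$$
This mean is within $H\delta D$ of $\nabla\ell_t(x_t)$, and the estimator has norm at most $dM/\delta$.

After normalization, the estimator is therefore an oracle as in Section A.4, with
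$$\omega=1+\frac{dM}{\delta G_F},\qquad b=\frac{H\delta D}{G_F}.$$
We run Algorithm 1 with the corresponding value of $\nu$. Playing $\hat x_t$ in place of $x_t$ costs at most $G_FD\delta$ per round. By (10), with probability at least $1-\alpha$ the regret is at most
$$G_FD\,L^{60d+45}\big(\omega\sqrt T+bT\big)+G_FD\,\delta T .$$
Substituting $\delta=T^{-1/4}$ gives the stated bound. ∎
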